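# Independent Mechanism Analysis with Two Sources Is Generically Identifiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent mechanism analysis restricts nonlinear independent component analysis to mixing functions whose Jacobian has orthogonal columns. This is also the structure that mean-field variational autoencoders favor. Buchholz, Besserve and Schölkopf conjectured that typical models of this kind are identifiable. We prove the conjecture for two sources, where no local argument can work because every model has spurious solutions near every point. For any smooth positive source densities, the identifiable planar mixing functions contain a dense $G_\delta$ set. For light-tailed sources, identifiability also holds for almost every rapidly decaying perturbation of any model of polynomial growth. No growth condition is placed on the competing explanations of the data. The proof shows that a spurious solution is a global classical solution of a hyperbolic system, and that there are too few such solutions to accommodate most perturbations of the model. An analytic counterexample on the closed square shows that some models must be excluded.

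## 1 Introduction

A large literature on representation learning asks when independent latent sources can be recovered from a nonlinear mixture. Linear mixtures are identifiable if at most one source is Gaussian (Comon, 1994), while unrestricted nonlinear mixtures are not (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Gresele et al. (2021) proposed an intermediate class, in which the Jacobian of the mixing function has orthogonal columns. They called the resulting problem *independent mechanism analysis* (IMA).

Does this restriction identify the sources? Buchholz et al. (2022, Section 4) observed that it fails to do so for rotation invariant data. They conjectured that it succeeds for typical models, and left the meaning of "typical" open.

We study the case of two sources, which has a particular difficulty. With $d$ sources, an unmixing map consists of $d$ functions. They must satisfy $d(d-1)/2$ orthogonality equations and one equation for the density. For $d=2$ there are exactly as many equations as unknowns, and the system is locally solvable with any prescribed orientation of the latent axes. Hence no local property of the data distribution can single out the sources. One has to show that the spurious local solutions cannot be continued to the whole domain.

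Our first result (Theorem 1) proves the conjecture in the sense of Baire category, for every choice of smooth positive source densities. This includes the uniform distribution on the open square, which is the normalization of Buchholz et al. (2022).

A Baire-generic function can be wild near the edge of its domain, and one might suspect that this is what produces identifiability. Our second result (Theorem 2) shows that wildness is not needed. For light-tailed sources, such as Gaussian ones, we start from any model of polynomial growth and perturb it by a Schwartz function. The perturbations that give an identifiable model are both residual and prevalent.

The third result (Proposition 5) shows that neither theorem extends to all models, even very regular ones. We construct two inequivalent IMA models with uniform sources and the same data distribution. Both mixing functions are analytic and invertible beyond the closed square.

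### 1.1 Related Work

The closest work is Buchholz et al. (2022). They prove identifiability for conformal maps, extending a planar result of Hyvärinen and Pajunen (1999). For general orthogonal Jacobians they prove a rigidity statement: an analytic one-parameter deformation that preserves the data distribution and is fixed near the boundary is trivial. They also introduced partial differential equations for the deformation as a tool for this problem. Our competitors need not be near the true model, connected to it by a deformation, or equal to it anywhere. We know of no earlier generic identifiability theorem for IMA with two smooth sources.

Rolínek et al. (2019), Kumar and Poole (2020) and Reizinger et al. (2022) show that factorized encoders push the decoder of a variational autoencoder towards an orthogonal Jacobian. Allen (2024) and Simon et al. (2026) argue that this structure leads to identifiability. Proposition 5 shows that, for the notion used here, orthogonality, independence and rectangular support are not always enough. Other approaches rely on auxiliary variables (Khemakhem et al., 2020) or on kinks in the source densities (Manring and Huang, 2026). We use neither.

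Several of our tools have classical precedents. Our gradient bound is the blow-up argument of Lax (1964), read as an a priori estimate; Gevirtz (1992) uses it in this way for planar maps with constant principal strains. Our equations for the difference of two solutions resemble Geiringer's equations in plasticity (Hill, 1950). Comparing a large packing with a small covering is the method of Mandache (2001) for inverse problems.

### 1.2 Organization

Section 2 defines the model and reformulates identifiability. Section 3 states the theorems and the counting bound behind them. Section 4 gives examples of ambiguity, and Section 5 discusses limitations. Proofs are in Appendices A–C.

## 2 Notation and General Framework

### 2.1 Notation and Definitions

Smooth means $C^\infty$. Spaces of smooth maps carry the topology of uniform convergence of all derivatives on compact sets. The Schwartz space on $\mathbb R^2$, with its usual topology, is $\mathcal S$. We write $Q_R=[-R,R]^2$.

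A set is *residual* if it contains a countable intersection of dense open sets. A subset of $\mathcal S$ is *prevalent* if it contains a Borel set all of whose translates have probability one under a single compactly supported probability measure. This is the standard substitute for "Lebesgue almost every" in infinite dimensions (Hunt et al., 1992).

### 2.2 Statistical Model

An *IMA model* is a pair $(f,p)$ of the following kind. The density $p(z)=p_1(z_1)p_2(z_2)$ is smooth and positive on an open rectangle $I\subseteq\mathbb R^2$, possibly unbounded. The map $f:I\to\mathbb R^D$, $D\ge2$, is a smooth embedding with
$$\partial_1f\cdot\partial_2f=0 .$$
We observe the law of $X=f(Z)$, where $Z\sim p$.

A *competitor* is another such pair $(\tilde f,\tilde p)$ that has the same image, $\tilde f(\tilde I)=f(I)$, and gives the same law of $X$. For competitors we only require $\tilde f\in C^3$ and $\tilde p\in C^2$. The model is *identifiable* if, for every competitor, the map $\tilde f^{-1}\circ f$ has the form $z\mapsto(\psi_1(z_1),\psi_2(z_2))$, possibly after swapping the coordinates. These are the symmetries allowed by Buchholz et al. (2022).

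### 2.3 Aspect Functions and Nets

The *aspect function* of $f$ is
$$u=\tfrac12\log\big(|\partial_1f|/|\partial_2f|\big).$$
The metric induced by $f$ is a positive multiple of $e^{2u}dz_1^2+e^{-2u}dz_2^2$. By the uniformization theorem, every smooth $u$ is the aspect function of some $f$ with $D=2$. This $f$ is unique up to a conformal change of the observations, which does not affect identifiability. So $u$ is the free parameter of the problem.

Take $I=\mathbb R^2$, which can be arranged by reparametrizing each source. Put $W=\sqrt p$, $\ell=\log W$, and
$$n(\vartheta,u)=(e^{-u}\cos\vartheta,\ e^{u}\sin\vartheta),\qquad \nu(\vartheta,u)=(e^{u}\cos\vartheta,\ e^{-u}\sin\vartheta).$$
Note that $\nu(\vartheta,u)\cdot n(\vartheta',u)=\cos(\vartheta-\vartheta')$. A *net for $u$* is a pair $\varphi,v\in C^2(\mathbb R^2)$ for which there are functions $S,T$ with
$$\nabla S=We^{-v}\nu(\varphi,u),\qquad \nabla T=We^{v}\nu(\varphi+\pi/2,u).\tag{1}$$
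The net is *trivial* if $\sin2\varphi\equiv0$. Every competitor gives a net, in which $S,T$ are its sources made uniform and $\varphi$ is the angle between its axes and the true ones. If all nets for $u$ are trivial, every model with sources $p$ and aspect function $u$ is identifiable (Lemma 6).

For a net, define
$$V_\pm=n(\varphi\pm\pi/4,u),\qquad r_\pm=\varphi\pm v,\qquad \Gamma=\big(-e^{2u}\partial_2(\ell+u),\ e^{-2u}\partial_1(\ell-u)\big).$$
Lemma 7 shows that the existence of $S,T$ in (1) is equivalent to the hyperbolic system
$$V_\pm\cdot(\nabla r_\pm+\Gamma)=0.\tag{2}$$
Its characteristics are the integral curves of $V_+$ and $V_-$.

## 3 Generic Identifiability

### 3.1 Typical Mixing Functions

Let $\mathcal F(I)$ be the space of smooth embeddings $I\to\mathbb R^2$ with orthogonal Jacobian columns.

**Theorem 1.** *Let $p$ be any smooth positive product density on an open rectangle $I$. The set of $f\in\mathcal F(I)$ for which $(f,p)$ is identifiable contains a dense $G_\delta$ subset of $\mathcal F(I)$.*

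Thus every IMA mixing function can be approximated by identifiable ones, and the exceptions form a meager set.

### 3.2 Light-Tailed Sources

We next keep the behavior of the model at infinity under control.

**Assumption 1.** *The density $p$ is smooth and positive on $\mathbb R^2$ and decays faster than every power of $|z|$. The first and second derivatives of $\log p$ grow at most polynomially.*

Gaussian sources, logistic sources and finite Gaussian mixtures all qualify.

**Assumption 2.** *The function $u_0$ is smooth, and for some $q<\infty$,*
$$e^{|u_0(z)|}+|\nabla u_0(z)|+|\nabla^2u_0(z)|\le(2+|z|)^q .$$

This holds, for instance, when the mixing function is bi-Lipschitz with bounded derivatives of orders two and three.

**Theorem 2.** *Under Assumptions 1 and 2 there is a residual and prevalent set of $U\in\mathcal S$ with the following property. Every IMA model with source density $p$ and aspect function $u_0+U$, in any ambient dimension $D$, is identifiable.*

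Both assumptions concern only the true model. A competitor may have different source densities, and its derivatives may grow at any rate.

### 3.3 A Counting Bound

Both theorems follow from one statement about finitely many perturbations. A *type* is a triple $\mathfrak t=(z_0,e,m)$ with $z_0\in\mathbb Q^2$, $m\in\mathbb N$ and $e\in\{(1,0),(0,1),(1,1)/\sqrt2\}$. A net has type $\mathfrak t$ if
$$|\sin2\varphi(z_0)|\ge1/m,\qquad|\det(e,V_+(z_0))|\ge1/m,\qquad|\det(e,V_-(z_0))|\ge1/m.\tag{3}$$
Every nontrivial net has a type, because $V_+(z_0)$ and $V_-(z_0)$ are parallel to at most two of the three choices of $e$. Define
$$\mathcal G_{\mathfrak t}=\text{the interior in }C^\infty(\mathbb R^2)\text{ of }\{u:\ u\text{ has no net of type }\mathfrak t\}.$$
If $u\in\bigcap_{\mathfrak t}\mathcal G_{\mathfrak t}$, all its nets are trivial.

For a large integer $R$, set
$$\tau=\sup_{z\notin\operatorname{int}Q_R}W(z),\qquad M=\Big\lceil\exp\sqrt{\log R\,\log(1/\tau)}\Big\rceil,\qquad\varepsilon=\sqrt\tau,\qquad h=M^{-3}.$$
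Assumption 1 gives $\log(1/\tau)/\log R\to\infty$. Hence, for every fixed $j$,
$$R^j/M\to0\quad\text{and}\quad\varepsilon M^j\to0\qquad(R\to\infty).\tag{4}$$
Fix a smooth $\rho\ge0$ supported in the unit disc, with $\int\rho=1$ and $\rho(0)>0$. For $\sigma\in\{-1,1\}^M$, consider the row of bumps
$$U_\sigma(z)=\varepsilon\sum_{j=1}^M\sigma_j\,\rho\Big(\frac{z-z_0-jM^{-2}e}{h}\Big).\tag{5}$$
By (4), $U_\sigma\to0$ in $\mathcal S$ as $R\to\infty$, uniformly in $\sigma$.

**Proposition 3.** *Suppose Assumption 1 holds, and fix $q$ and $\mathfrak t$. For all sufficiently large $R$ and every $u_0$ satisfying Assumption 2 with this $q$,*
$$\#\{\sigma:\ u_0+U_\sigma\notin\mathcal G_{\mathfrak t}\}\le2^{M/2}.$$

Here is the idea. The derivatives of a net obey Riccati equations along characteristics. A global net does not blow up, so its gradient on $Q_R$ is at most polynomial in $R$. We use this to summarize a net by polynomially many bits. If the proposition failed, two different sign vectors would have nets with the same summary.

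The summary is designed so that the difference of these two nets is nearly constant along characteristics, except where they cross a bump. There it changes by an amount of order $\varepsilon h$. But the difference is at most of order $\tau\ll\varepsilon h$ at both ends of the characteristic, where the density is small. This is a contradiction. The true sources escape the argument because the change is proportional to $\sin2\varphi$.

### 3.4 Consequence for Mean-Field Autoencoders

For an invertible $2\times2$ matrix $J$ with columns $J_1,J_2$, let $c(J)=\log(|J_1||J_2|/|\det J|)$. This is the Kullback–Leibler error of the best factorized Gaussian approximation to a Gaussian with precision $J^\top J$. For $\lambda>0$ consider
$$\mathcal L(\tilde f,\tilde p)=\mathrm{KL}(f_\#p\,\|\,\tilde f_\#\tilde p)+\lambda\,\mathbb E\,c\big(D\tilde f(\tilde f^{-1}(X))\big).$$
This is the population form of the regularized likelihood of Gresele et al. (2021). Reizinger et al. (2022) obtain it as the small-noise limit of the variational autoencoder objective.

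**Corollary 4.** *Let $D=2$, and let $(f,p)$ be one of the identifiable models of Theorem 1 or 2. Minimize $\mathcal L$ over all $C^3$ diffeomorphisms $\tilde f$ from an open rectangle onto $f(I)$ and all positive $C^2$ product densities $\tilde p$. Every minimizer recovers the sources up to order and coordinatewise reparametrization.*

Indeed, $c\ge0$, with equality exactly when the columns are orthogonal. Both terms of $\mathcal L$ vanish at $(f,p)$, so both vanish at any minimizer. By continuity the minimizer has orthogonal columns everywhere, and it is therefore a competitor.

## 4 Illustrative Examples

The familiar exception is $u_0=0$ with standard Gaussian sources, where every rotation gives a competitor. By Theorem 2, almost every Schwartz perturbation of this model removes all rotations and creates no other ambiguity.

The next result shows why the theorems need a global proof and an exceptional set.

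**Proposition 5.**

*(i) For any smooth $u$ and $p>0$, any point $z_0$ and any angle $\varphi_0$, the equations (1) have a smooth solution near $z_0$ with $\varphi(z_0)=\varphi_0$.*

*(ii) Let $p$ be uniform on $I=(0,1)^2$. There are $f,\tilde f\in\mathcal F(I)$, both extending to analytic embeddings of $\mathbb R^2$, such that $(\tilde f,p)$ is a competitor of $(f,p)$ and each coordinate of $\tilde f^{-1}\circ f$ depends on both sources.*

Buchholz et al. (2022) point out that their spurious solutions, which use polar coordinates, do not extend invertibly to the closed cube. Part (ii) shows that requiring such an extension does not restore identifiability. Appending unmixed coordinates gives the same conclusion for any number of sources.

## 5 Concluding Remarks and Discussion

With two sources, orthogonality leaves the latent axes completely undetermined near each point, yet it typically determines them globally.

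The results have three limitations. First, competitors must parametrize the whole data domain. We do not treat maps that cover it only after cuts are made. Second, for uniform sources Theorem 1 concerns the open square. It does not decide genericity in the smaller space of maps that are smooth up to the boundary, where characteristics reflect and our decay argument is unavailable. Third, the results are about population distributions. The proof uses the tails of the density and gives no sample complexity, and Corollary 4 concerns only the limiting objective.

## Appendix A. Proofs of Main Results

### A.1 Proof of Proposition 3

Put $\delta=R^{-c_0}$, where $c_0$ is a positive integer. In this proof, $O(B)$ denotes a quantity bounded by $R^CB$. The exponent $C$ depends only on $p,q,\mathfrak t,\rho$, and **not on $c_0$**. Only finitely many such exponents occur. We choose $c_0$ so large that each quantity written as $O(\delta)$ below is at most $1/R$, and then take $R$ large. By (4) we may assume
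$$\varepsilon\le\delta^2h,\qquad\tau\le\delta\varepsilon h,\qquad 2/M\le\delta,\qquad\|U_\sigma\|_{C^2}+\tau\le1 .\tag{6}$$

**Step 1: A finite summary of a net.** Call $\sigma$ *bad* if $u_0+U_\sigma\notin\mathcal G_{\mathfrak t}$. For each bad $\sigma$, choose a smooth $u$ with
$$\|u-u_0-U_\sigma\|_{C^2(Q_{R+3})}\le\tau$$
that has a net $(\varphi,v)$ of type $\mathfrak t$. We may add constants to $v,S,T$ and a multiple of $2\pi$ to $\varphi$, rescaling $S,T$ as needed. So assume $v(0)=S(0)=T(0)=0$ and $\varphi(0)\in[0,2\pi)$.

Let $k_\pm=V_\pm\cdot(\nabla\varphi+\Gamma)$. By Lemma 8 and the normalization,
$$\varphi,\ v,\ \nabla\varphi,\ \nabla v,\ k_\pm,\ V_\pm\cdot\nabla k_\mp=O(1)\quad\text{on }Q_{R+2}.\tag{7}$$
Choose $C_1$, common to all these nets, with $|v|+|\ell|\le R^{C_1}$ on $Q_{R+2}$. Put $\eta=\tau\delta\exp(-R^{C_1})$.

Divide $Q_{R+2}$ into square cells of side $\delta^2$, and write $\chi_x(z)=\delta^{-2}\rho((z-x)/\delta)$. The *summary* of the net consists of the following numbers, each rounded down to a multiple of $\eta$:

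1. the values of $\varphi$ and $v$ at the grid points;
2. the averages of $S$ and $T$ over each cell;
3. the integrals $\int\chi_xWr_\pm$ and $\int\chi_xWr_\pm^2$, for each grid point $x\in Q_R$.

There are polynomially many such numbers. Each is at most $\exp(R^C)$ in modulus, and $\log(1/\eta)$ is polynomially bounded in $R$ because $\ell$ is. By (4), the number of possible summaries is at most $2^{M/2}$ for large $R$.

It therefore suffices to show that distinct bad sign vectors have distinct summaries. Suppose that $\sigma\ne\sigma'$ have the same one. We mark the objects belonging to $\sigma'$ with a prime.

**Step 2: Equations for the difference.** Let $\bar u,\bar\varphi,\bar v,\bar r_\pm,\bar k_\pm$ be the averages of the primed and unprimed quantities. Set
$$w=u'-u,\qquad\alpha=\tfrac12(\varphi'-\varphi),\qquad\beta=\tfrac12(v'-v),\qquad a=|\alpha|+|\beta| .$$
Item 1 of the summary, with (6) and (7), gives $a+|w|=O(\delta^2)$ on $Q_{R+2}$. Define
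$$\bar V_\pm=n(\bar\varphi\pm\pi/4,\bar u),\qquad\nu_\pm=\nu(\bar\varphi\pm\pi/4,\bar u).$$
Both $V_\pm$ and $V'_\pm$ differ from $\bar V_\pm$ by $O(a+|w|)$. We measure the difference of the nets by
$$\xi_1=e^{\bar v}(S'-S),\qquad\xi_2=e^{-\bar v}(T'-T),\qquad\xi_\pm=\frac{\xi_1\pm\xi_2}{\sqrt2},$$
$$N=\varepsilon h+\sup_{Q_{R+2}}(|\xi_1|+|\xi_2|).$$

Write $\nu_1=\nu(\bar\varphi,\bar u)$ and $\nu_2=\nu(\bar\varphi+\pi/2,\bar u)$, and put $A=2\sinh\beta\cos\alpha$ and $B=2\cosh\beta\sin\alpha$. By (1),
$$e^{\bar v}\nabla(S'-S)=W\big[e^{-\beta}\nu(\bar\varphi+\alpha,\bar u+w/2)-e^{\beta}\nu(\bar\varphi-\alpha,\bar u-w/2)\big].$$
Apply the angle addition formulas and expand in $w$, and do the same for $T$. This gives
$$\begin{aligned}e^{\bar v}\nabla(S'-S)&=W\big[-A\nu_1+B\nu_2+w\,\partial_u\nu_1+O(\delta|w|)\big],\\ e^{-\bar v}\nabla(T'-T)&=W\big[-B\nu_1+A\nu_2+w\,\partial_u\nu_2+O(\delta|w|)\big].\end{aligned}\tag{8}$$
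Here $\partial_u$ differentiates $\nu$ in its second argument. Note that there is no error term where $w=0$.

Let $b_\pm=B\pm A$, so that $b_\pm=r'_\pm-r_\pm+O(a^3)$. Since $\nu_\pm=(\nu_1\pm\nu_2)/\sqrt2$ and $W$ is bounded, (8) yields
$$\nabla\xi_\pm=\xi_\mp\nabla\bar v\mp Wb_\pm\nu_\mp+Ww\,\partial_u\nu_\pm+O(\delta|w|).\tag{9}$$
We have $\nu_\pm\cdot\bar V_\pm=1$, $\nu_\mp\cdot\bar V_\pm=0$ and $\partial_u\nu_\pm\cdot\bar V_\pm=\mp\sin2\bar\varphi$. Lemma 7 gives $\bar V_\pm\cdot\nabla\bar v=\mp\bar k_\pm+O(\delta)$. Therefore
$$\bar V_\pm\cdot\nabla\xi_\pm=\mp\big(\xi_\mp\bar k_\pm+Ww\sin2\bar\varphi\big)+O(\delta N+\delta|w|),\tag{10}$$
$$\bar V_\pm\cdot\nabla\xi_\mp=\pm Wb_\mp+O(N+|w|).\tag{11}$$

**Step 3: The coupling term is negligible.** We show in four claims that the term $\xi_\mp\bar k_\pm$ in (10) integrates to $O(\delta N)$.

**Claim 1.** *For $i=1,2$:*

*(a) $|\xi_i|\le W$ on $Q_{R+2}$.*

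*(b) $Wa^2=O(N)$ on $Q_{R+1}$.*

*(c) Let $\zeta$ be $C^1$ and supported in a disc of radius $\delta$ centered in $Q_R$, with $\zeta=O(\delta^{-2})$ and $\nabla\zeta=O(\delta^{-3})$. Then $\int\xi_i\zeta=O(\delta N)$.*

*Proof.* We treat $\xi_1$; the argument for $\xi_2$ is the same. By (7) there is $s_0=R^{-C}\le1$ such that $W$ and $e^{\bar v}$ change by at most a factor of two over distances $s_0$ in $Q_{R+2}$. The choice of $\eta$ gives $e^{|\bar v|}\eta\le\tau\delta W$.

(a) By item 2 of the summary, each cell has a point where $|S'-S|\le\eta$. By (1), $\nabla(S'-S)=O(We^{-\bar v})$. Hence $\xi_1/W=O(\delta)$ throughout the cell.

(b) Fix $z\in Q_{R+1}$ and let $N_z=\min\{N,W(z)\}$. On the disc of radius $s_0$ about $z$, part (a) gives $|S'-S|\le4e^{-\bar v(z)}N_z$. Differentiating (1) gives $\nabla^2(S'-S)=O(W(z)e^{-\bar v(z)})$ on that disc. Taylor's formula with step $s_0\sqrt{N_z/W(z)}$ then shows that, at $z$,
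$$e^{\bar v}|\nabla(S'-S)|=O(\sqrt{WN}).$$
Since $a\le1$, we have $a\le|A|+|B|$. So (8) gives $Wa=O(\sqrt{WN}+W|w|)$. Squaring and using $w^2=O(\varepsilon^2)=O(N)$ proves (b).

(c) On a cell with corner $x$, write
$$\xi_1\zeta=\xi_1\big(\zeta-e^{\bar v(x)-\bar v}\zeta(x)\big)+e^{\bar v(x)}\zeta(x)\,(S'-S).$$
The first term is $O(N/\delta)$. By item 2, the second has cell average $O(\tau/\delta)$. The cells meeting the support of $\zeta$ have total area $O(\delta^2)$, and $\tau\le N$. ∎

**Claim 2.** *For every $x\in Q_R$, $\int\chi_x\,\xi_\mp\bar k_\pm=O(\delta N)$.*

*Proof.* The integral has gradient $O(N/\delta)$ in $x$, so we may assume that $x$ is a grid point. Let $g=\bar r_\mp-\bar r_\mp(x)$, which is $O(\delta)$ on the support of $\chi_x$. We have the identity
$$g\,(r'_\mp-r_\mp)=\tfrac12\big((r'_\mp)^2-r_\mp^2\big)-\bar r_\mp(x)\,(r'_\mp-r_\mp).$$
Item 3 of the summary therefore gives $\int\chi_xWg\,(r'_\mp-r_\mp)=O(\eta)$. By Claim 1(b), replacing $r'_\mp-r_\mp$ by $b_\mp$ changes this integral by $O(\delta N)$. By (6),
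$$\int\chi_x|w|=O(\delta^{-2}M\varepsilon h^2+\tau)=O(N).$$
Now (11) gives $\int\chi_xg\,\bar V_\pm\cdot\nabla\xi_\mp=O(\delta N)$. Integrating by parts,
$$\int\xi_\mp\Big[\chi_x\,\bar V_\pm\cdot\nabla\bar r_\mp+g\,\bar V_\pm\cdot\nabla\chi_x+g\chi_x\operatorname{div}\bar V_\pm\Big]=O(\delta N).$$
The third term contributes $O(\delta N)$ because $g=O(\delta)$. The second does so by Claim 1(c).

For the first term, Lemma 7 gives $V_\pm\cdot\nabla r_\mp=2k_\pm-V_\pm\cdot\Gamma$. Hence
$$\bar V_\pm\cdot\nabla\bar r_\mp=2\bar k_\pm-\tfrac12\big(V_\pm\cdot\Gamma+V'_\pm\cdot\Gamma'\big)+O(\delta).$$
The middle expression and its gradient are $O(1)$, so Claim 1(c) applies to its product with $\chi_x$. What remains is the asserted bound. ∎

By an *arc* we mean an integral curve $z:[t_0,t_1]\to Q_R$ of $\bar V_+$ or $\bar V_-$. Lemma 9 applies to these fields with $L=O(1)$. Thus every arc has duration $O(1)$, and every integral curve through a point of $Q_R$ reaches $\partial Q_R$ in both directions.

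**Claim 3.** *For every arc and every $|y|\le\delta$,*
$$\int|w(z(t)+y)|\,dt=O(\varepsilon h).$$
*Moreover, some arc of $\bar V_+$ with both ends on $\partial Q_R$ satisfies*
$$\Big|\int Ww\sin2\bar\varphi\,dt\Big|\ge c_1\varepsilon h,\tag{12}$$
*where $c_1>0$ does not depend on $R$.*

*Proof.* Write $w=w_0+O(\tau)$ with $w_0=U_{\sigma'}-U_\sigma$. The remainder contributes $O(\tau)=O(\delta\varepsilon h)$ to both integrals. The support of $w_0$ lies within distance $\delta$ of $z_0$, inside the strip $|\det(e,z-z_0)|\le h$.

If $w_0(z(t)+y)\ne0$, then $|z(t)-z_0|\le2\delta$. By Lemma 9(i), all such times lie in one interval on which $|z(t)-z_0|\le20\delta$. On this interval, (3) and (7) give
$$|\det(e,\dot z)|\ge\frac1{2m},\qquad|\sin2\bar\varphi|\ge\frac1{2m}.$$
Also $|\dot z|$ and $1/W$ are bounded there independently of $R$. So the translated curve crosses the strip at most once during this interval, in time at most $4mh$. This proves the first assertion.

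For the second, choose $j$ with $\sigma_j\neq\sigma'_j$ and take the arc through the center of the $j$th bump. While it crosses the strip, it stays within a constant multiple of $h$ of that center. The centers are $M^{-2}=Mh$ apart, so it meets no other bump. Thus $Ww_0\sin2\bar\varphi$ has one sign along the arc. Since $\rho(0)>0$, its modulus is at least a constant times $\varepsilon$ for a time at least a constant times $h$. ∎

**Claim 4.** *Along every arc of $\bar V_\pm$, $\int\xi_\mp\bar k_\pm\,dt=O(\delta N)$.*

*Proof.* Consider the $C^1$ vector field
$$G=\tfrac12\,\xi_\mp\big(k_\pm V_\mp+k'_\pm V'_\mp\big)=\xi_\mp\bar k_\pm\bar V_\mp+O(\delta N).$$
Since $\nu_\pm\cdot V_\mp=O(a+|w|)$, equation (9) and Claim 1(b) give, on $Q_{R+1}$,
$$V_\mp\cdot\nabla\xi_\mp=O(N+Wa^2+|w|)=O(N+|w|).$$
The same holds with $V'_\mp$. By (7), $\operatorname{div}(k_\pm V_\mp)$ and $\operatorname{div}(k'_\pm V'_\mp)$ are $O(1)$. Hence $\operatorname{div}G=O(N+|w|)$ on $Q_{R+1}$.

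For $|y|\le\delta$, let
$$F(y)=\int_{t_0}^{t_1}\det\big(G(z(t)+y),\dot z(t)\big)\,dt$$
be the flux of $G$ through the translated arc. Because $\det(\bar V_\mp,\bar V_\pm)=\pm1$,
$$\pm F(y)=\int_{t_0}^{t_1}(\xi_\mp\bar k_\pm)(z(t)+y)\,dt+O(\delta N).\tag{13}$$
The identity $\det(DG\,y,\dot z)+\det(y,DG\,\dot z)=\operatorname{div}G\,\det(y,\dot z)$ gives
$$\frac{d}{ds}F(sy)=\int_{t_0}^{t_1}\operatorname{div}G(z+sy)\det(y,\dot z)\,dt-\Big[\det\big(y,G(z+sy)\big)\Big]_{t_0}^{t_1}.$$
For $0\le s\le1$ this is $O(\delta N)$, by Claim 3. So $F(0)=F(y)+O(\delta N)$.

Average this over $y$ with density $\chi_0$. By (13) and Claim 2, the average of $F(y)$ is $O(\delta N)$. Thus $F(0)=O(\delta N)$, and (13) at $y=0$ proves the claim. ∎

**Step 4: Conclusion.** Integrate (10) along an arc of $\bar V_\pm$. Claims 3 and 4 give
$$\xi_\pm(z(t_1))-\xi_\pm(z(t_0))=\mp\int_{t_0}^{t_1}Ww\sin2\bar\varphi\,dt+O(\delta N).\tag{14}$$
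On $Q_{R+2}\setminus\operatorname{int}Q_R$, Claim 1(a) gives $|\xi_\pm|\le2\tau$. Every point of $Q_R$ is joined to $\partial Q_R$ by an arc of each field. So (14) and Claim 3 imply $N=O(\varepsilon h)+O(\delta N)$, and therefore $N=O(\varepsilon h)$.

Finally apply (14) to the arc in (12). We obtain
$$c_1\varepsilon h\le4\tau+O(\delta N)=O(\delta\varepsilon h).$$
This says $c_1=O(\delta)\le1/R$, which is false for large $R$. All constants depended on $u_0$ only through $q$, so the proposition follows. ∎

### A.2 Proof of Theorem 1

We use the following form of the measurable Riemann mapping theorem (Ahlfors and Bers, 1960; Earle and Schatz, 1970). Let $\mu$ be smooth and compactly supported on $\mathbb C$, with $\sup|\mu|<1$. Then there is a unique orientation-preserving smooth diffeomorphism $\Phi^\mu$ of $\mathbb C$ that fixes $0$ and $1$ and satisfies $\bar\partial\Phi^\mu=\mu\,\partial\Phi^\mu$. If $\mu\to0$ in $C^\infty$ with supports in a fixed compact set, then $\Phi^\mu\to\mathrm{id}$ in $C^\infty$.

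A fixed coordinatewise diffeomorphism turns $p$ into the standard Gaussian density. It induces a homeomorphism $\mathcal F(I)\to\mathcal F(\mathbb R^2)$ that preserves identifiability. So assume that $p$ is Gaussian and write $\mathcal F=\mathcal F(\mathbb R^2)$.

Being an embedding on $Q_j$ is an open condition, and orthogonality is a closed one. Hence $\mathcal F$ is a $G_\delta$ subset of a Fréchet space, and so it is a Baire space. The aspect function depends continuously on $f$, so
$$\mathcal F_{\mathfrak t}=\{f\in\mathcal F:\ \text{the aspect function of }f\text{ lies in }\mathcal G_{\mathfrak t}\}$$
is open. Every member of $\bigcap_{\mathfrak t}\mathcal F_{\mathfrak t}$ is identifiable by Lemma 6. It remains to prove that each $\mathcal F_{\mathfrak t}$ is dense.

Let $f\in\mathcal F$ have aspect function $u$. Choose a smooth $\theta_j:\mathbb R\to\mathbb R$ with positive derivative, equal to the identity on $[-j,j]$, and with $\theta_j'(t)=t^{-2}$ for $|t|\ge j+1$. The maps $f_j(z)=f(\theta_j(z_1),\theta_j(z_2))$ belong to $\mathcal F$ and converge to $f$. Their aspect functions are
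$$u_j(z)=u(\theta_j(z_1),\theta_j(z_2))+\tfrac12\log\frac{\theta_j'(z_1)}{\theta_j'(z_2)}.$$
Each satisfies Assumption 2, since $\theta_j$ has bounded range.

Fix $j$. Proposition 3 gives functions $U_R\to0$ in $C^\infty$, supported in a fixed disc, with $u_j+U_R\in\mathcal G_{\mathfrak t}$. Push the conformal structure with aspect function $u_j+U_R$ forward by $f_j$. The result is Euclidean outside a fixed compact subset of $f_j(\mathbb R^2)$. Its Beltrami coefficient $\mu_R$, extended by zero, tends to $0$ in $C^\infty$.

The map $\Phi^{\mu_R}\circ f_j$ then has orthogonal columns and aspect function $u_j+U_R$. It belongs to $\mathcal F_{\mathfrak t}$ and converges to $f_j$. ∎

### A.3 Proof of Theorem 2

Let $\mathcal H_{\mathfrak t}=\{U\in\mathcal S:u_0+U\in\mathcal G_{\mathfrak t}\}$. This set is open. It is dense by Proposition 3, because $u_0+U$ satisfies Assumption 2 for every $U\in\mathcal S$. So $\mathcal H=\bigcap_{\mathfrak t}\mathcal H_{\mathfrak t}$ is a residual Borel set. By Lemma 6 its members have the required property.

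For prevalence, list the types as $(\mathfrak t_j)_{j\ge2}$, with each type appearing infinitely often. Choose $R_j\to\infty$ so fast that the functions (5) built from $(\mathfrak t_j,R_j)$ satisfy, for all signs,
$$\max_{|i|\le j}\ \sup_z\,(1+|z|)^j\,|\partial^iU^{(j)}_\sigma(z)|\le2^{-j}.$$
Draw all signs independently and uniformly, and put $U^*=\sum_jU^{(j)}_{\sigma^{(j)}}$. This is a continuous map from a compact product space into $\mathcal S$, so its law has compact support.

Fix $U\in\mathcal S$ and a type $\mathfrak t$. The functions $u_0+U+\sum_{i\ne j}U^{(i)}_{\sigma^{(i)}}$ satisfy Assumption 2 with a single $q$, for all $j$ and all signs. Condition on all signs except $\sigma^{(j)}$ and apply Proposition 3. For all large $j$ with $\mathfrak t_j=\mathfrak t$, we get
$$\mathbb P\big(U+U^*\notin\mathcal H_{\mathfrak t}\big)\le2^{-M(R_j)/2}.$$
The probability is therefore zero. There are countably many types, so $\mathbb P(U+U^*\in\mathcal H)=1$ for every $U$. ∎

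## Appendix B. Technical Work for the Illustrative Examples

### B.1 Proof of Proposition 5(i)

The system (2) is a quasilinear system for $(r_+,r_-)$ with smooth coefficients. It is strictly hyperbolic, since $\det(V_-,V_+)=1$. Choose a line through $z_0$ transversal to both vectors $n(\varphi_0\pm\pi/4,u(z_0))$, and prescribe $r_+=r_-=\varphi_0$ on it.

A strictly hyperbolic quasilinear system in two variables, with smooth coefficients and smooth noncharacteristic Cauchy data, has a smooth local solution (Courant and Hilbert, 1962, Chapter V). By Lemma 7 this solution gives $S,T$ satisfying (1) on a disc about $z_0$. ∎

### B.2 Proof of Proposition 5(ii)

Fix $0<\lambda<1$, and define $\psi:(s,t)\mapsto(S,T)$ implicitly by
$$S=s+\frac\lambda\pi\sin\pi s\cos\pi T,\qquad t=T+\frac\lambda\pi\cos\pi s\sin\pi T .$$
The maps $(s,T)\mapsto(s,t)$ and $(s,T)\mapsto(S,T)$ are analytic diffeomorphisms of $\mathbb R^2$ that preserve the unit square. Indeed, each changes one coordinate by an increasing bijection that has derivative at least $1-\lambda$ and fixes $0$ and $1$. So $\psi$ is such a diffeomorphism too.

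Put $P=1+\lambda\cos\pi s\cos\pi T$ and $E=\lambda\sin\pi s\sin\pi T$. Then $dS=P\,ds-E\,dT$ and $dt=P\,dT-E\,ds$. In the variables $(s,t)$ this gives
$$\nabla S=P^{-1}(P^2-E^2,\,-E),\qquad\nabla T=P^{-1}(E,\,1).$$
Thus $\det D\psi=1$, and $\psi$ preserves the uniform distribution. Define an analytic function $u$ by
$$e^{4u}=P^2-E^2=\big(1+\lambda\cos\pi(s+T)\big)\big(1+\lambda\cos\pi(s-T)\big)>0 .$$
Then
$$e^{-2u}\,\partial_sS\,\partial_sT+e^{2u}\,\partial_tS\,\partial_tT=0 .$$
So the metric $e^{2u}ds^2+e^{-2u}dt^2$ is also diagonal in the coordinates $(S,T)$.

By uniformization, this metric on $\mathbb R^2$ has a conformal embedding $f$ into the Euclidean plane. The embedding is analytic because the metric is. Both $f$ and $\tilde f=f\circ\psi^{-1}$ have orthogonal Jacobian columns. On the unit square they have the same image and give the same law. Finally, $\tilde f^{-1}\circ f=\psi$, and all four entries of $D\psi$ are nonzero on the open square. ∎

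## Appendix C. Technical Lemmas

**Lemma 6.** *If every net for $u$ is trivial, then every IMA model with source density $p$ and aspect function $u$ is identifiable.*

*Proof.* Given a competitor, $\psi=\tilde f^{-1}\circ f$ is a $C^3$ diffeomorphism. Compose its coordinates with the distribution functions of $\tilde p_1,\tilde p_2$ to obtain $S,T\in C^3$. The pair $(S,T)(Z)$ is uniform on the unit square. After changing the sign of $T$ if necessary, $\det(\nabla S,\nabla T)=p=W^2$.

The induced metric is diagonal in the competitor's coordinates. So $\nabla S$ and $\nabla T$ are orthogonal for the dual metric, which is proportional to $\operatorname{diag}(e^{-2u},e^{2u})$. The positively oriented orthonormal pairs for this matrix are $(\nu(\varphi,u),\nu(\varphi+\pi/2,u))$, and they have determinant one. This gives (1). The angle $\varphi$ has a global $C^2$ lift because $\mathbb R^2$ is simply connected.

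If the net is trivial, $\varphi$ is a constant multiple of $\pi/2$. By (1), $S$ then depends on only one coordinate and $T$ only on the other. The same follows for $\psi$. ∎

**Lemma 7.** *On a simply connected open set, $C^2$ functions $\varphi,v$ admit $S,T$ satisfying (1) if and only if (2) holds. In that case $k_\pm=V_\pm\cdot(\nabla\varphi+\Gamma)$ satisfy $V_\pm\cdot\nabla v=\mp k_\pm$ and*
$$V_\pm\cdot\nabla k_\mp=\pm\big(k_\mp^2-\tfrac12\operatorname{curl}\Gamma\big)+k_\mp\,V_\pm\cdot\nabla\ell,\tag{15}$$
*where $\operatorname{curl}\Gamma=\partial_1\Gamma_2-\partial_2\Gamma_1$.*

*Proof.* For a function $\vartheta$, let $\omega(\vartheta)=W\nu(\vartheta,u)\cdot dz$. Direct differentiation gives
$$d\omega(\vartheta)=W\,n(\vartheta,u)\cdot(\nabla\vartheta+\Gamma)\,dz_1\wedge dz_2=(d\vartheta+\Gamma\cdot dz)\wedge\omega(\vartheta+\pi/2).\tag{16}$$
Put $\gamma=d\varphi+\Gamma\cdot dz$, and let $e_1,e_2$ be the frame dual to $\omega(\varphi),\omega(\varphi+\pi/2)$. By (16), the forms $e^{-v}\omega(\varphi)$ and $e^{v}\omega(\varphi+\pi/2)$ are closed exactly when
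$$\gamma(e_1)=-e_2v,\qquad\gamma(e_2)=-e_1v .$$
With $X_\pm=(e_1\pm e_2)/\sqrt2=V_\pm/W$, these conditions read $\gamma(X_\pm)=\mp X_\pm v$. This is both (2) and the formula for $V_\pm\cdot\nabla v$.

Write $\kappa_\pm=\gamma(X_\pm)=k_\pm/W$. Applying (16) with $\vartheta=\varphi\pm\pi/4$ gives $[X_-,X_+]=-\kappa_-X_--\kappa_+X_+$. Apply this bracket to $v$, and evaluate $d\gamma$ on $(X_-,X_+)$. The two results are
$$-X_-\kappa_+-X_+\kappa_-=\kappa_+^2-\kappa_-^2,\qquad X_-\kappa_+-X_+\kappa_-+\kappa_+^2+\kappa_-^2=W^{-2}\operatorname{curl}\Gamma .$$
Hence $X_\pm\kappa_\mp=\pm(\kappa_\mp^2-\tfrac12W^{-2}\operatorname{curl}\Gamma)$. Multiplying by $W^2$ gives (15). ∎

**Lemma 8.** *Suppose Assumptions 1 and 2 hold, $R\ge2$, and $\|u-u_0\|_{C^2(Q_{R+3})}\le1$. There is $C=C(p,q)$ such that every net for $u$ satisfies*
$$|k_\pm|+|V_\pm\cdot\nabla k_\mp|+|\nabla\varphi|+|\nabla v|\le R^C\quad\text{on }Q_{R+2}.$$

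*Proof.* On $Q_{R+3}$, the quantities $|V_\pm|$, $|\Gamma|$, $|\operatorname{curl}\Gamma|$ and $|V_\pm\cdot\nabla\ell|$ are bounded by some $L=R^{C'}\ge1$ that does not depend on the net. An integral curve of $V_\pm$ starting in $Q_{R+2}$ therefore stays in $Q_{R+3}$ for $|t|\le1/L$.

Along this curve put $y=\pm k_\mp$. By (15), $\dot y\ge y^2-L|y|-L$, which is at least $y^2/2$ when $|y|\ge4L$. If $y(0)\ge4L$, then $y$ blows up by time $1/(2L)$. If $y(0)\le-4L$, it blows up backwards within the same time. Both are impossible, because $k_\mp$ is continuous. So $|k_\mp|\le4L$ on $Q_{R+2}$.

Equation (15) now bounds $V_\pm\cdot\nabla k_\mp$. The bounds on $k_\pm$ control the derivatives of $\varphi$ and $v$ along both $V_+$ and $V_-$. Since $\det(V_-,V_+)=1$, they control the gradients. ∎

**Lemma 9.** *Let $R,L\ge1$, and let $V$ be a $C^1$ vector field on $Q_{R+2}$ with $L^{-1}\le|V|\le L$ and $\|DV\|\le L$. Let $z(\cdot)$ be a maximal integral curve in the interior of $Q_{R+2}$.*

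*(i) Let $x\in Q_R$ and $0<s\le1/(100L^2)$. The times at which $|z(t)-x|\le s$ lie in an interval of length at most $4sL$, on which $|z(t)-x|\le10s$.*

*(ii) The total time spent in $Q_R$ is at most an absolute constant times $R^2L^3$.*

*Proof.* The curve meets any segment transversal to $V$ at most once. Otherwise, a piece of the curve and a piece of the segment would bound a compact region that is invariant in forward or backward time. By the Poincaré–Bendixson theorem that region would contain a zero of $V$ or a closed orbit, and a closed orbit encloses a zero (Hartman, 1964, Chapter VII).

On the disc of radius $10s$ about $x$ we have $|V-V(x)|\le|V(x)|/10$. So the diameter orthogonal to $V(x)$ is transversal. Suppose $|z(t)-x|\le s$. Then the curve crosses this diameter within time $2s/|V(x)|$ before or after $t$, at distance at most $3s$ from $x$. The crossing time is unique. The interval of half-length $2s/|V(x)|$ about it has the properties in (i).

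For (ii), take $s=1/(100L^2)$, cover $Q_R$ by a constant times $(R/s)^2$ discs of radius $s$, and add the bounds from (i). ∎
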